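\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\begin{center}
{\bf MINIMAL FINITE SIZE EFFECTS FOR DILUTE $P$-SPIN CODES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $N$ spins be encoded in $\alpha N$ noisy $\pm1$ couplings, each depending on at most $P$ spins. At every rate below capacity we find the smallest possible correction to the magnetization and the smallest decoding error probability up to a factor $1+o(1)$, provided that $P\to\infty$ and $\limsup P/N<p_c$ for an explicit $p_c<1/2$. Strictly between the critical rate and capacity we find both quantities up to constant factors for all large $P\le N$. At these rates the correction to the magnetization of every code is at least a constant times the sphere packing bound, which gains a factor $N$ over the usual estimate. The lower bounds allow arbitrary Boolean interactions and any decoder. They are attained by ground states of Hamiltonians built from products of spins.
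\end{abstract}

\section{Introduction}

The random energy model (REM) describes a $P$-spin glass in the limit of large $P$ \cite{De}. Sourlas observed that its ferromagnetic phase is an error correcting code \cite{So}. We study how well such a code can work when $P$ is prescribed.

The message $\xi$ is uniform on $\{\pm1\}^N$. Choose $Z=\lfloor\alpha N\rfloor$ functions $J_a:\{\pm1\}^N\to\{\pm1\}$ and put
\begin{equation}\label{ham}
H(\sigma)=-\sum_{a=1}^Z\tau_aJ_a(\sigma).
\end{equation}
The coupling $\tau_a$ is $J_a(\xi)$ with its sign reversed, independently for each $a$, with probability $\delta=(1-m)/2$, where $0<m<1$. We say that the encoding has \emph{order $P$} if each $J_a$ depends on at most $P$ spins. In the dilute Derrida model $J_a$ is a product of $P$ randomly chosen spins.

A decoder estimates $\xi$ from $\tau$. It may take a ground state of (\ref{ham}), use thermal averages at the Nishimori temperature \cite{Ru}, or do anything else. Let $W$ be the probability that the estimate differs from $\xi$, and $\eps$ the mean fraction of wrong spins. The magnetization is $1-2\eps$, and
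\begin{equation}\label{triv}
W/N\le\eps\le W .
\end{equation}
We write $\eps_*(N,P)$ and $W_*(N,P)$ for the minima over all encodings of order $P$ and all decoders.

Let $h(t)=-t\ln t-(1-t)\ln(1-t)$ and
\[
g(x)=\ln2-h\Big(\frac{1-x}2\Big),\qquad
f(x)=\frac{1+x}2\ln\frac{1+x}{1+m}+\frac{1-x}2\ln\frac{1-x}{1-m}.
\]
Throughout, $\alpha$ and $m$ are fixed and the rate is below capacity:
\begin{equation}\label{cap}
\alpha g(m)>\ln2 .
\end{equation}
In particular $\alpha>1$. Define $x_1\in(0,m)$ by $\alpha g(x_1)=\ln2$, and put
\[
\gamma=\sqrt{1-m^2},\qquad D=\ln(1/\gamma),\qquad x_2=(1-\gamma)/m .
\]
The rate exceeds the critical rate exactly when $x_1>x_2$. With no restriction on $P$, typical linear codes have the error exponent \cite{Ga,BF}
\begin{equation}\label{E}
E=\begin{cases}
f(x_1),& x_1>x_2,\\[1mm]
\ln\dfrac2{1+\gamma}-\dfrac{\ln2}\alpha,& x_2^2\le x_1\le x_2,\\[2mm]
D(1-x_1)/2,& x_1<x_2^2 .
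\end{cases}
\end{equation}
We set
\begin{equation}\label{S}
S_N=\begin{cases}N^{-(1+\rho)/2}e^{-ZE},&x_1>x_2,\\ e^{-ZE},&x_1\le x_2,\end{cases}
\qquad 1+\rho=\frac{\artanh m}{\artanh x_1}.
\end{equation}
For $x_1>x_2$, Elias proved that the sphere packing bound and the best $W$ both have order $S_N$ \cite{El}; see \cite{AW,Ho} for later developments. For the magnetization, (\ref{triv}) then leaves a gap of a factor $N$.

Allakhverdyan and Saakian \cite{AS} obtained the first two expressions in (\ref{E}) for the dilute Derrida model by treating the energy levels as independent. They singled out $P=N/2$, where levels differing by one spin are uncorrelated, and left the finite $P$ corrections open. They also treated $W$ and the correction to the magnetization as equivalent.

It is well known that single spin flips give codes with bounded $P$ an error floor \cite{Ma,GZ}. Such codes were analysed by replicas in \cite{VSK}, and error exponents for generator matrices with independent biased entries appear in \cite{WMM}. The closest rigorous work is that of Mazumdar, Chandar and Wornell \cite{MCW}, who restrict the number of couplings affected by one spin. They show that logarithmic growth of this number is necessary and sufficient for $W\to0$, with constants that do not match.

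To state our results, let $q(\ell)$ be the probability that a majority vote among $\ell$ noisy copies of a spin is wrong, a tie counting $1/2$. Let $Q(t)$, $t\ge0$, be the piecewise linear function that agrees with $q$ at $0$ and at the \emph{odd} integers. Put
\begin{equation}\label{d}
d=\frac{PZ}{N'},\qquad
N'=\begin{cases}N,&P\text{ odd},\\N+1,&P\text{ even},\end{cases}
\qquad p_c=\frac ED .
\end{equation}
Appendix A shows that $0<p_c<1/2$. We prove that if $P\to\infty$ and $\limsup P/N<p_c$, then
\begin{equation}\label{main1}
\eps_*=(1+o(1))\,Q(d),\qquad W_*=(1+o(1))\big(1-e^{-NQ(d)}\big).
\end{equation}
This includes large $\alpha$, where the best exponent of unrestricted codes is unknown. For $x_1>x_2$ we also prove that, uniformly in $P_0\le P\le N$,
\begin{equation}\label{main2}
\eps_*\asymp\frac{\gamma^{\alpha P}}{\sqrt P}+S_N,\qquad
W_*\asymp\min\Big\{1,\frac{N\gamma^{\alpha P}}{\sqrt P}\Big\}+S_N .
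\end{equation}
Here $\asymp$ means equality up to constant factors. These factors, $P_0$, and the positive constants $c,C$ below depend only on $\alpha$ and $m$, unless stated otherwise.

Section 2 constructs the Hamiltonians. Sections 3 and 4 prove the lower bounds, and Section 5 combines them.

\section{Derivation of a Hamiltonian with Balanced Connectivity}

We use products of spins and decode by a uniformly chosen ground state. The difficulty is that both margins of the incidence matrix must be fixed exactly, while distant configurations must behave as in the REM up to a constant factor.

Suppose first that $P/N\to p\in(0,1/2)$, and allow any $Z$ with $|Z-\alpha N|\le2$. We shall build a $Z\times N'$ matrix $G$ of zeros and ones with $P$ ones in every row, and take $J_a(\sigma)=\prod_{i:G_{ai}=1}\sigma_i$. For even $P$ the extra spin $\sigma_{N+1}$ is frozen to $+1$, which breaks the symmetry $\sigma\to-\sigma$.

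Let $u\in\mathbb F_2^N$ mark the spins where $\sigma$ differs from $\xi$ (with $u_{N+1}=0$), and let $e\in\mathbb F_2^Z$ mark the reversed couplings. Then $H(\sigma)=2|e+Gu|-Z$, where $|\cdot|$ counts ones. For every $v\in\mathbb F_2^Z$, the Chernoff bound and the definition of $q$ give
\begin{equation}\label{bh}
\Pr(|e+v|\le|e|)\le\min\{\gamma^{|v|},\,2q(|v|)\}.
\end{equation}

\paragraph{The connectivities.}
We prescribe column sums $d_i$ with $\sum_{i\le N'}d_i=PZ$. For even $P$ take $d_{N+1}=\lceil d+\ln N\rceil$. In either case the mean of $d_1,\dots,d_N$ is $d+o(1)$ and lies in some interval $[2j-1,2j+1]$. Take each of these $N$ numbers equal to $2j-1$ or $2j+1$, except that one of them is $2j$ if parity requires it. Since $Q$ is linear on this interval, (\ref{Qest}) gives
\begin{equation}\label{sumq}
\sum_{i\le N}q(d_i)=(1+o(1))NQ(d).
\end{equation}

\paragraph{The random rows.}
Let $k=\lfloor N^{3/4}\rfloor$. The first $Z-k$ rows are independent uniform $P$-subsets of the columns. Let $\kappa_w$ be the mean of $(-1)^{|A\cap B|}$ for independent uniform sets $A$ and $B$ of $P$ and $w$ columns. A random row has odd intersection with $u$ with probability $(1-\kappa_{|u|})/2$. We have $\kappa_{N'-w}=(-1)^P\kappa_w$, and $\kappa_w\to(1-2p)^w$ for fixed $w$. Moreover, for some $c_p>0$,
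\begin{equation}\label{kap}
|\kappa_w|\le e^{-c_pw}\qquad(w\le N'/2).
\end{equation}
To see this, fix $A$ and generate $B$ by drawing $w$ disjoint pairs of columns and keeping a random member of each. If some pair has exactly one member in $A$, the conditional mean of the sign is zero. Before each of the first $\min\{w,\lceil P/4\rceil\}$ draws, fewer than $P/2$ columns have been used. Such a draw therefore has exactly one member in $A$ with conditional probability at least $P(N'-3P/2)/N'^2\ge P/(4N')$. This proves (\ref{kap}).

\paragraph{The last rows.}
Let $k_i$ be $d_i$ minus the number of ones already placed in column $i$. Then $\sum_i k_i=kP$. By Hoeffding's inequality the event
\[
\mathcal G=\big\{\,|k_i-kP/N'|\le N^{2/3}\text{ for all }i\,\big\}
\]
has probability $1-o(1)$. On it $k_i=(p+o(1))k$ uniformly, and we complete the matrix as follows.

Number the last rows $1,\dots,k$ and let $L=\lceil2\log_2N\rceil$. For each $a<k$ reserve in advance $L$ pairs among the first $N$ columns, all $2L(k-1)=o(N)$ columns being distinct. On each pair reserved for $a$, place a $2\times2$ identity block in rows $a,a+1$. Fill the rest of the reserved columns in any way that gives the sums $k_i$.

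Row $a$ now needs $r_a=P-o(N)$ more ones. By the Gale--Ryser theorem \cite{GR}, a matrix of zeros and ones with row sums $r_a$ and column sums $k_i$ of equal total exists if
\[
\sum_{a\in B}r_a\le\sum_i\min\{k_i,|B|\}
\]
for every set $B$ of rows. Here $i$ runs over the unreserved columns. If $|B|\ge\max k_i$, the right side is the whole total. Otherwise it is at least $(1-o(1))N|B|\ge P|B|$. So the completion exists.

Finally, replace each identity block by the antidiagonal block, independently with probability $1/2$. This preserves all row and column sums. Each of the last rows equals a given other row with probability at most $2^{-L}$, so all rows are distinct with probability $1-o(1)$.

Switching a block on columns $i,j$ adds $u_i+u_j$ to both entries $a$ and $a+1$ of the last part of $Gu$. Let $z(u)$ be the number of $a<k$ such that $u_i=u_j$ on all pairs reserved for $a$. Given the random rows, the last $k$ entries of $Gu$ are uniform on an affine space of dimension $k-1-z(u)$. Since the pairs are disjoint,
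\begin{equation}\label{zsum}
\sum_u2^{z(u)}=2^N(1+2^{-L})^{k-1}=(1+o(1))2^N .
\end{equation}

\paragraph{Near configurations.}
Put $\nu=p(1-2p)/4$, and fix $\eta\in(0,1/2)$ with $h(\eta)<\min\{\nu^2,\nu D/2\}$. Call $u$ \emph{far} if $\eta N<|u|<(1-\eta)N$. Call every other $u$ with $|u|\ge2$ \emph{near}, except that for even $P$ we set aside the vector with $|u|=N$.

The properties of $\kappa_w$ give $\kappa_{|u|}\le(1-2p)^2+o(1)$ uniformly over near $u$. A random row is therefore odd on $u$ with probability at least $p+4\nu-o(1)$. By Hoeffding's inequality, fewer than $(p+\nu)Z$ random rows are odd on $u$ with probability at most $e^{-\nu^2Z}$. There are at most $2e^{Nh(\eta)}$ near vectors, so with probability $1-o(1)$
\begin{equation}\label{near}
\sum_{u\text{ near}}\gamma^{|Gu|}\le2e^{Nh(\eta)}\gamma^{(p+\nu)Z}=o(Q(d)).
\end{equation}
We used $Q(d)=\gamma^{pZ+o(N)}$. For the vector set aside, $Gu$ is column $N+1$, and the bound (\ref{bh}) is at most $2q(d_{N+1})=o(Q(d))$.

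\paragraph{Far configurations.}
For far $u$ we have $|\kappa_{|u|}|\le e^{-c_p\eta N}$. Hence for every $v$ and large $N$, by (\ref{zsum}),
\begin{equation}\label{spec}
\sum_{u\text{ far}}\Pr(\mathcal G,\,Gu=v)
\le\Big(\frac{1+e^{-c_p\eta N}}2\Big)^{Z-k}\sum_u2^{z(u)+1-k}
\le3\cdot2^{N-Z}.
\end{equation}
This estimate replaces the assumption of independent levels, and the classical bounds of \cite{El,Ga} now apply. Let $\Psi(G)$ be the probability over the noise that $|e+Gu|\le|e|$ for some far $u$.

Suppose $x_1>x_2$. Put $b(t)=\Pr(|e|=t)$ and $V(t)=\sum_{j\le t}\binom Zj$. For given $e$ there are $V(|e|)$ vectors $v$ with $|e+v|\le|e|$. So (\ref{spec}) and (\ref{rcu}) give
\[
\Ex[\Psi;\mathcal G]\le\sum_tb(t)\min\{1,3\cdot2^{N-Z}V(t)\}\le CS_N .
\]

Suppose $x_1\le x_2$. For $0<s\le1$, (\ref{bh}) and (\ref{spec}) give
\[
\Ex[\Psi^s;\mathcal G]\le\Ex\Big[\sum_{u\text{ far}}\gamma^{s|Gu|};\mathcal G\Big]\le3\cdot2^{N-Z}(1+\gamma^s)^Z .
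\]
If $x_1\ge x_2^2$, take $s=1$. If $x_1<x_2^2=(1-\gamma)/(1+\gamma)$, put $\delta_1=(1-x_1)/2$, choose $s$ by $\gamma^s=\delta_1/(1-\delta_1)$, and use $2^{N-Z}\asymp e^{-Zh(\delta_1)}$. In both cases the right side is $O(e^{-sZE})$.

By Markov's inequality there is, in all cases, a matrix with distinct rows and the prescribed margins that satisfies (\ref{near}) and $\Psi\le CS_N$. The constant $C$ does not depend on $p$.

\paragraph{The ground state.}
Fix such a matrix. Outside an event of probability $CS_N+o(Q(d))$, every ground state is $\xi$ or differs from it in one spin. The configuration with only spin $i$ reversed is selected with probability at most $q(d_i)$, because when it ties with $\xi$ it is selected at most half of the time. By (\ref{sumq}), and since $NQ(d)\to0$ here,
\begin{equation}\label{up}
\eps\le(1+o(1))Q(d)+CS_N,\qquad
W\le(1+o(1))\big(1-e^{-NQ(d)}\big)+CS_N .
\end{equation}
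Passing to subsequences shows that this is uniform for $P/N$ in a compact subset of $(0,1/2)$.

\paragraph{Small $P$.}
Now let $P\to\infty$ with $P/N\to0$. We use a direct sum, as in \cite{MCW}. Fix a small $p<p_c$. Divide the spins into groups of sizes $N_j\in[P/p,2P/p]$ and the couplings into groups of sizes $Z_j$ with $|Z_j-N_jZ/N|\le1$. Apply the construction to each group.

The value of $d$ for a group is $d+O(p)$, and $S_{N_j}=o(Q(d))$ because $p<p_c$. By (\ref{up}) and (\ref{Qest}), the group has $\eps_j\le(1+Cp+o(1))Q(d)$ and $W_j\le(1+Cp+o(1))N_jQ(d)=o(1)$. The groups are decoded independently, so $\eps$ is an average of the $\eps_j$, and
\[
W=1-\prod_j(1-W_j)\le1-e^{-(1+Cp+o(1))NQ(d)} .
\]
As $p$ is arbitrarily small, (\ref{up}) holds again. We have proved the following.

\begin{theorem}\label{T1}
Assume (\ref{cap}) and fix $p_1<1/2$. As $P\to\infty$, uniformly in $N\ge P/p_1$, there are Hamiltonians (\ref{ham}) whose uniformly chosen ground state satisfies (\ref{up}). Their terms are distinct products of $P$ spins if $P$ is odd, and of $P$ or $P-1$ spins if $P$ is even.
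\end{theorem}

\section{Single Flip Subphase}

Consider now any encoding of order $P$. For a set $F$ of spins let $\xi^F$ be $\xi$ with these spins reversed, and let
\[
\Delta_F(\xi)=\{a:J_a(\xi^F)\ne J_a(\xi)\}.
\]
We write $\xi^i,\Delta_i$ when $F=\{i\}$.

\paragraph{Magnetization.}
We start from the usual argument for the error floor. Even a decoder that is told the unordered pair $\{\xi,\xi^F\}$ gets a given spin of $F$ wrong with probability at least $q(|\Delta_F|)$. The function $Q$ is convex and decreasing, and $Q\le q$ at the integers (Appendix A). Let $t$ be the mean of $|\Delta_F|$ when $F$ contains all spins. Jensen's inequality gives
\begin{equation}\label{genie}
\eps\ge Q\Big(\frac1N\sum_i\Ex|\Delta_i|\Big),\qquad\eps\ge Q(t).
\end{equation}
Always $\sum_i|\Delta_i|\le PZ$. For even $P$ we have more:
\begin{equation}\label{even}
\sum_i\Ex|\Delta_i|+t\le PZ .
\end{equation}
Indeed, expand $J_a(\sigma)=\sum_A\widehat J_a(A)\prod_{i\in A}\sigma_i$. The contribution of $a$ to the left side is
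$\sum_A\big(|A|+\mathbf 1_{|A|\text{ odd}}\big)\widehat J_a(A)^2$.
This is at most $P$, since only sets with $|A|\le P$ occur and the squares sum to $1$.

For odd $P$ the first argument of $Q$ in (\ref{genie}) is at most $d$. For even $P$ one of the two arguments is at most $d$, by (\ref{even}). Thus $\eps\ge Q(d)$.

\paragraph{Error probability.}
Let $P\to\infty$. We must show that errors on different spins cannot be arranged to occur together. The error probability is minimized by taking a ground state, with any rule for ties. We take the lexicographically first one.

Let $n_i$ be the number of functions $J_a$ that depend on spin $i$, and let $I=\{i:n_i\le d^2\}$. Condition on the spins outside $I$; all estimates will be uniform in their values. Put $\ell_i=|\Delta_i(\xi)|$ for $i\in I$ and $\ell_i=n_i$ otherwise. We may assume that
\begin{equation}\label{meanl}
\frac1N\sum_i\Ex\,\ell_i\le d+o(1).
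\end{equation}
If $P$ is odd or $d^2<Z$, this follows from $\sum_i\ell_i\le PZ$. Otherwise $P$ is even and $I$ contains every spin. If $W>NQ(d)$, the bound we seek already holds. If not, $Q(t)\le\eps\le NQ(d)$, so $t\ge d-O(\ln N)$ by (\ref{Qest}), and (\ref{even}) gives (\ref{meanl}).

Join two spins of $I$ if some $J_a$ depends on both. This graph has degrees at most $d^2P$. A \emph{move} is a single spin of $I$ or a pair of joined spins. Two moves are \emph{close} if their graph distance is at most $4$. There is an integer $K\le d^{C}$ such that each move is close to at most $K$ moves, itself included.

Let $A_F$ be the event that $\xi^F$ has lower energy than $\xi$, or the same energy and comes first. It implies an error. The map $\xi\mapsto\xi^F$ preserves $\Delta_F$ and exchanges the winner of a tie, so
\[
\Pr(A_F)=\Ex\,q(|\Delta_F|).
\]
The event $A_F$ depends only on the noise in couplings that involve $F$ and on the spins within distance $1$ of $F$.

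Suppose first that $\sum_F\Pr(A_F)\ge KNQ(d)$, the sum being over moves. Colour the moves with $K$ colours so that distinct close moves differ in colour. Some colour class has total probability at least $NQ(d)$, and its events are independent. The error probability is then at least $1-e^{-NQ(d)}$.

Suppose instead that $\sum_F\Pr(A_F)<KNQ(d)$. Call $i\in I$ \emph{good} for $\xi$ if
\[
|\Delta_i|>d/2\quad\text{and}\quad|\Delta_i\oplus\Delta_j|>d/2\ \text{ for all $j$ joined to $i$},
\]
where $\oplus$ is the symmetric difference. Spins outside $I$ count as good. Note that $\Delta_i(\xi)\oplus\Delta_j(\xi)=\Delta_{\{i,j\}}(\xi^i)$, and that $\xi^i$ has the same law as $\xi$. The mean number of spins that are not good is therefore at most
\[
2\sum_F\Pr(|\Delta_F|\le d/2)\le\frac{2KNQ(d)}{q(\lfloor d/2\rfloor)}\le Ne^{-cd}.
\]
Choose $i$ uniformly and condition on its being good. By (\ref{meanl}), the conditional mean of $\ell_i$ is still at most $d+o(1)$. Jensen's inequality and (\ref{Qest}) give
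\[
\sum_i\Ex[q(\ell_i);\,i\text{ good}]\ge(1-o(1))NQ(d).
\]
The spins outside $I$ have $\ell_i>d^2$ and contribute $o(NQ(d))$. So the events $B_i=A_{\{i\}}\cap\{i\text{ good}\}$, $i\in I$, satisfy
\begin{equation}\label{lam}
\lambda:=\sum_{i\in I}\Pr(B_i)\ge(1-o(1))NQ(d).
\end{equation}
The event $B_i$ involves only the noise in couplings that depend on $i$ and the spins within distance $2$ of $i$. It is thus independent of the family of all $B_j$ with $j$ not close to $i$.

We next bound the probability of two such events. Fix $\xi$ for which the distinct spins $i,j\in I$ are good. Then $|\Delta_i\oplus\Delta_j|>d/2$; for spins that are not joined this holds because the two sets are disjoint. Let $s_a=\tau_aJ_a(\xi)$ and $\beta=\artanh m$. We have
\[
\Ex\,e^{-\beta s_a}=\gamma,\qquad\Ex\,e^{-\beta s_a/2}=\sqrt{\gamma(1+\gamma)/2}.
\]
On $B_i\cap B_j$ the sum $\sum_{a\in\Delta_i}s_a+\sum_{a\in\Delta_j}s_a$ is nonpositive. The Chernoff bound with parameter $\beta/2$ gives
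\[
\Pr(B_i\cap B_j\mid\xi)\le\gamma^{(|\Delta_i|+|\Delta_j|)/2}\Big(\frac{1+\gamma}2\Big)^{d/4}.
\]
On the other hand, a strict majority of $\ell\ge1$ couplings is reversed with probability at least $\delta q(\ell)$. Since $|\Delta_i|\le d^2$, this gives $\Pr(B_i\mid\xi)\ge c\gamma^{|\Delta_i|}/d$, and likewise for $j$. Averaging over $\xi$,
\[
\Pr(B_i\cap B_j)\le e^{-cd}\big(\Pr(B_i)+\Pr(B_j)\big).
\]
Also $\Pr(B_i)\le\gamma^{d/2}$. Hence both sums
\[
b_1=\sum_{i,j\text{ close}}\Pr(B_i)\Pr(B_j),\qquad
b_2=\sum_{i\ne j\text{ close}}\Pr(B_i\cap B_j)
\]
are $o(\lambda)$. For events with the above independence property, the Chen--Stein bound \cite[Theorem 1]{AGG} states that
\[
\big|\Pr(\text{no $B_i$ occurs})-e^{-\lambda}\big|\le(b_1+b_2)\,\frac{1-e^{-\lambda}}\lambda .
\]
So an error occurs with probability at least $(1-o(1))(1-e^{-\lambda})$. We insert (\ref{lam}) and average over the spins outside $I$ to obtain the following.

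\begin{theorem}\label{T2}
Every encoding of order $P$ and every decoder satisfy $\eps\ge Q(d)$. As $P\to\infty$, uniformly in $N\ge P$, the encoding and the decoder,
\[
W\ge(1-o(1))\big(1-e^{-NQ(d)}\big).
\]
\end{theorem}

\section{Random Energy Subphase}

Let $x_1>x_2$ and drop all restrictions on the functions $J_a$. In Section 2 a typical error could cost just one spin. One might hope to arrange the same for the errors counted by the sphere packing bound, and so reach $\eps\asymp S_N/N$. We show that this is impossible.

We may assume $\eps\le S_N$, so that $W\le NS_N$. Fix $\mu\in(0,p_c)$. Call $\xi$ \emph{crowded} if the word $J(\xi)=(J_a(\xi))_a$ is within Hamming distance $\mu Z$ of $J(\sigma)$ for some $\sigma\ne\xi$. A uniformly chosen ground state has error probability at most $W$. Given a crowded message, it is wrong with probability at least $q(\lfloor\mu Z\rfloor)$. Since $\mu D<E$,
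\begin{equation}\label{crowd}
\Pr(\xi\text{ is crowded})\le\frac{NS_N}{q(\lfloor\mu Z\rfloor)}\to0 .
\end{equation}

Let $r$ be the least integer such that
\begin{equation}\label{r}
2^N\binom Zr\ge4\cdot2^Z .
\end{equation}
Write $\Pr_r$ and $\Ex_r$ for probability and mean given that exactly $r$ couplings are reversed. Under $\Pr_r$, and given $\tau$, the message is uniform on the list
\[
\mathcal L(\tau)=\{\sigma:\operatorname{dist}(J(\sigma),\tau)=r\}.
\]
Draw a replica $\xi'$ independently from the same list. A given $\tau$ has probability $|\mathcal L(\tau)|/\big(2^N\binom Zr\big)$, so
\begin{equation}\label{same}
{\Pr}_r(\xi'=\xi)=\Ex_r\frac1{|\mathcal L(\tau)|}\le\frac{2^Z}{2^N\binom Zr}\le\frac14 .
\end{equation}

Now fix a message $\xi$ that is not crowded and any $\sigma\ne\xi$. For $\sigma$ to be in the list, exactly half of the couplings on which $J(\sigma)$ and $J(\xi)$ differ must be reversed. There are more than $\mu Z$ such couplings. Independent noise of strength $r/Z$ reverses exactly $r$ couplings with probability at least $1/(Z+1)$. Applying (\ref{bh}) to that noise, we get
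\[
{\Pr}_r\big(\sigma\in\mathcal L(\tau)\mid\xi\big)\le(Z+1)\Big[\frac{4r}Z\Big(1-\frac rZ\Big)\Big]^{\mu Z/2}\le e^{-c_1N}
\]
for some $c_1>0$ and large $N$, because $r/Z\to(1-x_1)/2<1/2$.

Choose $\eta\in(0,1/2)$ with $h(\eta)<c_1$. At most $e^{Nh(\eta)}$ messages lie within distance $\eta N$ of $\xi$. By the union bound and (\ref{crowd}), with probability $1-o(1)$ none of them except $\xi$ is in the list. Together with (\ref{same}) this gives
\[
\Ex_r\operatorname{dist}(\xi,\xi')\ge(3/4-o(1))\,\eta N .
\]
Let $\hat\xi$ be the output of the decoder. The pairs $(\xi,\hat\xi)$ and $(\xi',\hat\xi)$ have the same law, so the triangle inequality gives $\Ex_r\operatorname{dist}(\xi,\hat\xi)\ge\eta N/4$ for large $N$. Thus $\eps\ge\eta\,b(r)/4$, and $b(r)\asymp S_N$ by (\ref{br}). This proves our last bound.

\begin{theorem}\label{T3}
Assume (\ref{cap}) and $x_1>x_2$. There is $c>0$ such that, for all large $N$, every encoding of any order and every decoder satisfy
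\[
\eps\ge c\,N^{-(1+\rho)/2}e^{-ZE}.
\]
\end{theorem}

\section{Summary}

If $P\to\infty$ and $\limsup P/N<p_c$, then $S_N=o(Q(d))$, and Theorems \ref{T1} and \ref{T2} give (\ref{main1}). The lower bounds in (\ref{main2}) follow from Theorems \ref{T2} and \ref{T3}, since $W\ge\eps$ and $Q(d)\asymp\gamma^{\alpha P}/\sqrt P$. For the upper bounds fix $p_1\in(p_c,1/2)$ and apply Theorem \ref{T1} with order $\min\{P,\lfloor p_1N\rfloor\}$. At order $\lfloor p_1N\rfloor$ the term $NQ(d)$ is already $o(S_N)$.

For $x_1>x_2$ the boundary between the two subphases is thus known to within $O(1)$. Put
\[
P_c=p_cN+\frac{\rho}{2\alpha D}\ln N .
\]
The correction to the magnetization can have the optimal order $S_N$ if and only if $P\ge P_c-O(1)$. The error probability can have that order if and only if
\[
P\ge P_c+\frac{\ln N}{\alpha D}-O(1).
\]
Between these two values the ratio $\eps_*/W_*$ grows from order $1/N$ to order $1$, so the two finite size effects are not interchangeable. The choice $P=N/2$ can be far more than is needed: for $m=0.8$ and $\alpha=3$ one finds $p_c\approx0.05$.

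At every rate below capacity, (\ref{main1}) and monotonicity in $P$ show that $W_*\to0$ if and only if
\[
\alpha DP-\ln N+\tfrac12\ln\ln N\to+\infty .
\]

The connectivities have to be controlled. If the $P$-subsets are drawn independently, with $P=pN$ and $0<p<1$, each connectivity is binomial. The ensemble average of $\eps$ is then at least $cZ^{-1/2}(1-p+p\gamma)^Z$, which is exponentially larger than $Q(d)$. Even equal connectivities are not always best. If $d$ is an even integer they give $\eps\ge q(d)$, and $q(d)/Q(d)\to2/(1+\gamma^2)>1$ by (\ref{qodd}).

Our upper bounds hold at zero temperature and our lower bounds hold for every decoder. Decoding at the Nishimori temperature therefore improves the optimum by at most a factor $1+o(1)$ in the range of (\ref{main1}), and by at most a constant factor in the range of (\ref{main2}).

We have not determined the constant in front of $S_N$. Nor have we found the optimum when $x_1\le x_2$ and $P\ge p_cN$, a range that contains the unrestricted coding problem at low rates.

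\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix A}

Here we collect the elementary estimates used above.

\paragraph{The function $Q$.}
Discarding one of $2j$ votes at random amounts to breaking a tie by a fair coin, so $q(2j)=q(2j-1)$. Adding two votes to $2j-1$ changes the result only when the margin was one, which gives
\[
q(2j-1)-q(2j+1)=m\binom{2j-1}{j}\big(\delta(1-\delta)\big)^j=\frac m2\binom{2j}j\Big(\frac\gamma2\Big)^{2j}.
\]
These differences are positive, less than $m/2$, and decreasing in $j$. The slope of $Q$ on $[0,1]$ is $-m/2$. Hence $Q$ is convex and decreasing, and $Q\le q$ at the integers. Summing the differences and using Stirling's formula,
\begin{equation}\label{qodd}
q(2j-1)=(1+o(1))\frac{\gamma^{2j}}{2m\sqrt{\pi j}} .
\end{equation}
It follows that
\begin{equation}\label{Qest}
q(\ell)\asymp Q(\ell),\qquad Q(t)\asymp\frac{\gamma^t}{\sqrt{1+t}},\qquad
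Q(t+s)=(1+O(|s|))Q(t)\quad(|s|\le1\le t).
\end{equation}

\paragraph{The radius $r$.}
Let $x_1>x_2$, $\delta_1=(1-x_1)/2$, $\theta=2\artanh m$ and $\theta_1=2\artanh x_1=h'(\delta_1)$. Since $x_2=\tanh(\theta/4)$, we have $\theta_1<\theta<2\theta_1$. Also $2^{Z-N}\asymp e^{Zh(\delta_1)}$. For the integer $r$ of (\ref{r}), Stirling's formula gives
\[
r=\delta_1Z+\frac{\ln Z}{2\theta_1}+O(1),\qquad\binom Zr\asymp2^{Z-N}.
\]
Therefore
\begin{equation}\label{br}
b(r)=\binom Zr(1-\delta)^Ze^{-\theta r}\asymp Z^{-\theta/(2\theta_1)}e^{-Zf(x_1)}\asymp S_N .
\end{equation}
For $t\ge r$ we have $b(t+1)/b(t)\le e^{\theta_1-\theta}+o(1)$. For $t<r$ we have $V(t)\le C\binom Zt$, and the ratio of $b(t+1)\binom Z{t+1}$ to $b(t)\binom Zt$ is at least $e^{2\theta_1-\theta}-o(1)$. Summing two geometric series gives
\begin{equation}\label{rcu}
\sum_tb(t)\min\{1,3\cdot2^{N-Z}V(t)\}\le Cb(r)\asymp S_N .
\end{equation}

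\paragraph{The value of $p_c$.}
Direct substitution gives $f(x_2)+g(x_2)=\ln\frac2{1+\gamma}$. The function $f$ is positive and decreasing on $(0,m)$, while $g$ is positive and increasing there. So in the first two cases of (\ref{E}),
\[
0<E<\ln\frac2{1+\gamma}<\frac D2,
\]
the last step because $1+\gamma>2\sqrt\gamma$. In the third case $E/D=(1-x_1)/2$. Thus $0<p_c<1/2$.

\end{document}
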